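\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TC}{\mathrm{TC}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{One Random Triangle: A Short Proof of the\\
Transport Clustering Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank optimal transport (OT) couples two datasets through a small number of
latent clusters. Schmidt, Halmos and Raphael showed that one loses only a
constant factor by first matching the datasets optimally and then clustering
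the matched pairs. The factor is $1+\gamma$ for metrics of negative type,
$1+\gamma+\sqrt{2\gamma}$ for kernel costs, and $1+\gamma+\rho$ for general
metrics, where $\gamma$ compares the full-rank and low-rank optima and $\rho$
compares the cluster variances of the two datasets. We give one short,
self-contained proof of all three bounds. It averages the side costs of a single
random triangle, and kernel costs differ from metrics by one application of the
Cauchy--Schwarz inequality. The same argument covers approximate clustering and
arbitrary marginals. A planar example shows that the first two factors are sharp
for every $\gamma\in(0,1)$.
\end{abstract}

\section{Introduction}

Optimal transport compares two distributions through the cheapest way of moving
one onto the other. Between two uniformly weighted datasets of equal size, a
cheapest plan is a matching, which says little about how the points group
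together. Low-rank OT \citep{forrow,scetbon21} supplies such a grouping by
requiring source and target to be independent given a latent label with $K$
values. The problem contains $K$-means \citep{scetbon22} and is therefore
NP-hard.

\citet{shr} proposed \emph{transport clustering}, which computes an optimal
matching and then clusters the matched pairs. Their main result, Theorem~4.1,
bounds the price of never separating a pair.\footnote{All references to
\citet{shr} are to the arXiv version of March 2026.} Their proof, the only one we
know of, uses six lemmas and treats metrics and kernel costs by separate
arguments. Each argument adds the costs of two candidate solutions, and so calls
for estimates that are linear in the cluster variances. For kernel costs these
come from a centroid decomposition, a second expansion, and the Cauchy--Schwarz
and Young inequalities, with a free parameter that is optimized at the end.

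\paragraph{Contributions.}
We prove the same theorem with two simplifications. First, we choose one
candidate before estimating anything: the clustering of the dataset with the
smaller variance. The estimate then only has to be monotone in the variance, so
Young's inequality and the optimization disappear. Second, we use one
decomposition for every cost. Take two random points $x,x'$ of a cluster and the
partner $y$ of $x$ in the matching. The expected costs of the sides $x'y$, $x'x$
and $xy$ are the cost of the candidate, its variance, and the full-rank optimum.
They are related by the triangle inequality for a metric, and by the law of
cosines for a kernel cost. This replaces the separate treatment of kernels
(Lemmas~A.5 and~A.6 of \citealp{shr}) with a single estimate.

The complete proof opens Appendix~\ref{app:upper} and invokes no outside result
except the Cauchy--Schwarz inequality. We also record a matching lower bound and
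two corollaries, none of which the proof needs.

Several ingredients are not ours. The candidate solutions, and the way the
triangle inequality is used for metrics, are those of \citet{shr}. The
comparison of distances within and between clusters, which we reprove in Step~2,
is the folklore recorded in their Lemmas~A.3 and~A.4. For negative type it is
the nonnegativity of the energy distance \citep{szekely}, whose low-rank form is
Proposition~7 of \citet{scetbon22}. Section~3 of that paper also has a precursor
of Step~1, a bound on the gap between low-rank and full-rank OT by covering
radii. The latent-variable view of a low-rank plan is from \citet{forrow}.

\section{Background}

Let $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$ be points, possibly repeated, of
a space with a symmetric cost $c\ge0$, and put $\mb C_{ij}=c(x_i,y_j)$. Write
$\Pi(\bm a,\bm b)$ for the nonnegative matrices with row sums $\bm a$ and column
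sums $\bm b$, and $\bm u_n$ for the uniform probability vector.

\paragraph{Optimal Transport.}
The full-rank optimum is
$M=\min_{\mb P\in\Pi(\bm u_n,\bm u_n)}\langle\mb C,\mb P\rangle_F$. It is
attained at $\frac1n\mb P_\sigma$ for a permutation $\sigma$, called a
\emph{Monge map}.

\paragraph{Low-rank Optimal Transport.}
Let $\bm g$ be a probability vector of length $K$. Factors
$\mb Q,\mb R\in\Pi(\bm u_n,\bm g)$ define the plan
$\mb Q\diag(1/\bm g)\mb R^\top\in\Pi(\bm u_n,\bm u_n)$, and we write
\[
  \cost(\mb Q,\mb R)=\langle\mb C,\mb Q\diag(1/\bm g)\mb R^\top\rangle_F .
\]
Columns with $g_k=0$ are discarded. A factor is \emph{hard}, written
$\mb Q\in\Pi_\bullet(\bm u_n,\bm g)$, if each row has exactly one nonzero entry.
The supports of its columns then partition $\{1,\dots,n\}$ into clusters of
sizes $ng_k$. The hard low-rank optimum is
\begin{equation}\label{eq:opt}
  \OPT=\min_{\bm g}\ \min_{\mb Q,\mb R\in\Pi_\bullet(\bm u_n,\bm g)}
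  \cost(\mb Q,\mb R).
\end{equation}

\paragraph{Classes of Costs.}
The cost $c$ is \emph{conditionally negative semidefinite} if, for all finite
families of points $z_a$ and real weights $\alpha_a$,
\begin{equation}\label{eq:cnd}
  \sum_a\alpha_a=0\quad\Longrightarrow\quad
  \sum_{a,b}\alpha_a\alpha_b\,c(z_a,z_b)\le0 .
\end{equation}
A metric with this property has \emph{negative type}. A \emph{kernel cost} has
the form $c(x,y)=\|\phi(x)-\phi(y)\|^2$, where $\phi$ maps into a real inner
product space. Kernel costs satisfy \eqref{eq:cnd}, because the double sum
expands to $-2\|\sum_a\alpha_a\phi(z_a)\|^2$.

\section{Transport Clustering}

The algorithm of \citet{shr} finds a Monge map $\sigma$ and forms the
\emph{registered} cost $\tilde{\mb C}=\mb C\mb P_\sigma^\top$, whose entries are
$c(x_i,y_{\sigma(j)})$. It then solves the generalized $K$-means problem
\begin{equation}\label{eq:tc}
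  \TC=\min_{\bm g}\ \min_{\mb Q\in\Pi_\bullet(\bm u_n,\bm g)}\J(\mb Q),
  \qquad
  \J(\mb Q)=\langle\tilde{\mb C},\mb Q\diag(1/\bm g)\mb Q^\top\rangle_F ,
\end{equation}
and returns the factors $(\mb Q,\mb P_\sigma^\top\mb Q)$, which cost
$\J(\mb Q)$.

We fix any Monge map and relabel $Y$ so that it is the identity. Then
\[
  \tilde{\mb C}=\mb C,\qquad \J(\mb Q)=\cost(\mb Q,\mb Q),\qquad
  M=\frac1n\sum_{i=1}^n c(x_i,y_i).
\]
The question is now how much \eqref{eq:opt} grows under the constraint
$\mb Q=\mb R$.

\section{Theoretical Results}

\paragraph{Approximation by generalized $K$-means.}
Set $\gamma=M/\OPT$, reading $0/0$ as $0$ here and below. A low-rank plan is a
transport plan, so $\gamma\in[0,1]$. Fix a minimizer $(\mb Q,\mb R)$ of
\eqref{eq:opt}, and let $X_k$ and $Y_k$ be the supports of the $k$-th columns of
$\mb Q$ and $\mb R$. Its \emph{cluster variances} and their \emph{asymmetry
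coefficient} are
\begin{gather*}
  V_k=\frac1{|X_k|^2}\sum_{i,i'\in X_k}c(x_i,x_{i'}),\qquad
  W_k=\frac1{|Y_k|^2}\sum_{j,j'\in Y_k}c(y_j,y_{j'}),\\
  \rho=\frac{\sum_k g_k\min\{V_k,W_k\}}{\sum_k g_k\max\{V_k,W_k\}}\in[0,1].
\end{gather*}
The pooled variances are $V=\sum_kg_kV_k$ and $W=\sum_kg_kW_k$.

\begin{theorem}[Schmidt, Halmos and Raphael]\label{thm:main}
The optima \eqref{eq:opt} and \eqref{eq:tc} satisfy
\begin{align*}
  \TC&\le(1+\gamma)\cdot\OPT, \tag*{(Metrics of Negative Type)}\\
  \TC&\le(1+\gamma+\sqrt{2\gamma}\,)\cdot\OPT, \tag*{(Kernel Costs)}\\
  \TC&\le(1+\gamma+\rho)\cdot\OPT. \tag*{(General Metrics)}
\end{align*}
The last bound needs only symmetry and the triangle inequality. All three
remain true if the same $\bm g$ is prescribed in \eqref{eq:opt} and
\eqref{eq:tc}.
\end{theorem}

\citet[Lemma~A.4]{shr} define the asymmetry coefficient of one pair of sets as
the smaller variance divided by the larger. For $K$ pairs of clusters, this can
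be read as the largest of the $K$ ratios or as the pooled ratio
$\min\{V,W\}/\max\{V,W\}$. Our $\rho$ is at most the first, being a weighted
mean of the $K$ ratios. It is at most the second, since its numerator is at most
$\min\{V,W\}$ and its denominator is at least $\max\{V,W\}$. So
Theorem~\ref{thm:main} gives their bound under either reading.

For prescribed $\bm g$, Proposition~4.2 of \citet{shr} exhibits ratios
approaching $2$ for the Euclidean metric and $3$ for its square. For kernel
costs this leaves a gap between $3$ and $2+\sqrt2$. The next statement closes
it.

\begin{proposition}\label{prop:lower}
Let $\gamma_0\in(0,1)$, $p\in\{1,2\}$ and $K=4$, and let $c(x,y)=\|x-y\|_p^p$
on $\mathbb R^2$. This is a metric of negative type for $p=1$ and a kernel cost
for $p=2$. There is a sequence of instances along which $\gamma\to\gamma_0$ and,
for every choice of Monge map,
\[
  \frac{\TC}{\OPT}\longrightarrow f_p(\gamma_0),\qquad\text{where}\quad
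  f_1(\gamma)=1+\gamma,\quad f_2(\gamma)=1+\gamma+\sqrt{2\gamma}.
\]
\end{proposition}

\paragraph{Initialization by $K$-means and $K$-medians.}
The proof uses nothing about the candidate clustering except its variance, so an
ordinary clustering algorithm can supply the candidate. Cluster $X$ and $Y$
separately with a $\lambda$-approximation algorithm, obtaining hard factors
$\hat{\mb Q}$ and $\hat{\mb R}$. For kernel costs use $K$-means in feature space.
For metrics use $K$-medians, with the data points among the allowed centers.

\begin{corollary}\label{cor:init}
The better of the two clusterings has cost
$\min\{\J(\hat{\mb Q}),\J(\hat{\mb R})\}$ at most
\begin{align*}
  &(2\lambda+\gamma)\cdot\OPT, \tag*{(Metrics of Negative Type)}\\
  &(\lambda+\gamma+\sqrt{2\lambda\gamma}\,)\cdot\OPT, \tag*{(Kernel Costs)}\\
  &(2\lambda(1+\rho)+\gamma)\cdot\OPT. \tag*{(General Metrics)}
\end{align*}
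\end{corollary}

With $\lambda=1+\epsilon$, this implies Theorem~4.3 of \citet{shr}.

\paragraph{Kantorovich Registration.}
\citet{shr} also propose registration by a general transport plan, which they
evaluate experimentally. The same proof applies to it. In the next statement,
$X$ and $Y$ may have different sizes and carry any positive probability vectors
$\bm a$ and $\bm b$. The averages $V_k,W_k$ that define $\rho$ are taken with
respect to the normalized $k$-th columns of $\mb Q,\mb R$.

\begin{corollary}\label{cor:soft}
Let $\mb P\in\Pi(\bm a,\bm b)$ be any plan, and now let
$M=\langle\mb C,\mb P\rangle_F$. Let $\mb Q\in\Pi(\bm a,\bm g)$ and
$\mb R\in\Pi(\bm b,\bm g)$ have $\cost(\mb Q,\mb R)=L$. Then one of the pairs
\[
  \bigl(\mb Q,\ \mb P^\top\diag(1/\bm a)\mb Q\bigr),\qquad
  \bigl(\mb P\diag(1/\bm b)\mb R,\ \mb R\bigr)
\]
costs at most $L+M$ for a metric of negative type, $L+M+\sqrt{2LM}$ for a kernel
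cost, and $(1+\rho)L+M$ for a general metric.
\end{corollary}

\begin{thebibliography}{9}

\bibitem[Forrow et~al.(2019)]{forrow}
A.~Forrow, J.-C. H\"utter, M.~Nitzan, P.~Rigollet, G.~Schiebinger, and J.~Weed.
Statistical optimal transport via factored couplings.
In \emph{AISTATS}, 2019. arXiv:1806.07348.

\bibitem[Scetbon and Cuturi(2022)]{scetbon22}
M.~Scetbon and M.~Cuturi.
Low-rank optimal transport: Approximation, statistics and debiasing.
In \emph{NeurIPS}, 2022. arXiv:2205.12365.

\bibitem[Scetbon et~al.(2021)]{scetbon21}
M.~Scetbon, M.~Cuturi, and G.~Peyr\'e.
Low-rank Sinkhorn factorization.
In \emph{ICML}, 2021.

\bibitem[Schmidt et~al.(2026)]{shr}
H.~Schmidt, P.~Halmos, and B.~Raphael.
Transport clustering: Solving low-rank optimal transport via clustering.
In \emph{ICML}, 2026. arXiv:2603.03578.

\bibitem[Sz\'ekely and Rizzo(2013)]{szekely}
G.~J. Sz\'ekely and M.~L. Rizzo.
Energy statistics: A class of statistics based on distances.
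\emph{Journal of Statistical Planning and Inference}, 143(8):1249--1272, 2013.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Approximation guarantees}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(\mb Q,\mb R)$ be the chosen minimizer and $L=\OPT$ its cost. Draw a label
$k$ with probability $g_k$. Given $k$, draw $i,i'$ from the distribution
$\mb Q_{\cdot k}/g_k$ and $j,j'$ from $\mb R_{\cdot k}/g_k$, all independently.
Then $i$ is uniform on $\{1,\dots,n\}$, the pair $(i,j)$ has law
$\mb Q\diag(1/\bm g)\mb R^\top$, and $(i',i)$ has law
$\mb Q\diag(1/\bm g)\mb Q^\top$. Hence
\begin{gather*}
  \J(\mb Q)=\E\,c(x_{i'},y_i),\qquad V=\E\,c(x_{i'},x_i),\qquad
  M=\E\,c(x_i,y_i),\\
  L=\E\,c(x_i,y_j),\qquad W=\E\,c(y_j,y_{j'}).
\end{gather*}
Conditioning $V,W,L$ on $k$ gives $V_k,W_k$ and a quantity that we call $L_k$.
Exchanging $(X,\mb Q)$ with $(Y,\mb R)$ transposes $\mb C$. This preserves $L$,
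$M$ and $\rho$, and also the function $\J$, which pairs $\mb C$ with a symmetric
matrix. We may therefore assume $V\le W$.

\medskip\noindent
\textbf{Step 1 (The triangle $x_{i'},x_i,y_i$).}
For a metric, the triangle inequality gives
\begin{equation}\label{eq:metric}
  \J(\mb Q)\le V+M.
\end{equation}
For a kernel cost, identify each point with its image under $\phi$ and put
$\mu_k=\E[x_i\mid k]$. Given $k$, the points $x_i,x_{i'}$ are independent and
identically distributed, so $\E[x_{i'}\mid k,i]=\mu_k$ and
$V=2\,\E\|x_i-\mu_k\|^2$. The law of cosines and the Cauchy--Schwarz inequality
give
\begin{equation}\label{eq:kernel}
\begin{aligned}
  \J(\mb Q)&=V+M+2\,\E\langle x_i-x_{i'},\,y_i-x_i\rangle\\
           &=V+M+2\,\E\langle x_i-\mu_k,\,y_i-x_i\rangle
           \ \le\ V+M+\sqrt{2VM}.
\end{aligned}
\end{equation}

\medskip\noindent
\textbf{Step 2 (The smaller variance).}
For a metric of negative type or a kernel cost, apply \eqref{eq:cnd} with the
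weights $\mb Q_{\cdot k}/g_k$ on $X$ and $-\mb R_{\cdot k}/g_k$ on $Y$. It reads
$V_k+W_k-2L_k\le0$. Averaging over $k$,
\begin{equation}\label{eq:energy}
  V\le\tfrac12(V+W)\le L.
\end{equation}
For a general metric, $c(x_i,x_{i'})\le c(x_i,y_j)+c(x_{i'},y_j)$ gives
$V_k\le2L_k$, and likewise $W_k\le2L_k$. By the definition of $\rho$,
\begin{equation}\label{eq:general}
  V\le\tfrac12(V+W)=\tfrac12(1+\rho)\sum_kg_k\max\{V_k,W_k\}\le(1+\rho)L.
\end{equation}

The factor $\mb Q$ is feasible in \eqref{eq:tc}, whether or not $\bm g$ is
prescribed, so $\TC\le\J(\mb Q)$. Since $M=\gamma L$, substituting
\eqref{eq:energy} into \eqref{eq:metric} and \eqref{eq:kernel} gives the first
two bounds, and substituting \eqref{eq:general} into \eqref{eq:metric} gives the
third.
\end{proof}

Neither step used the optimality of the factors or of the matching, or the fact
that the factors are hard. Both corollaries follow from this observation.

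\begin{proof}[Proof of Corollary~\ref{cor:init}]
By symmetry, assume again that $V\le W$. Let $\hat V$ be the pooled variance of
$X$ under $\hat{\mb Q}$, and divide all clustering objectives by $n$. For a
kernel cost, the $K$-means objective is half the pooled variance, so
$\hat V\le\lambda V$. For a metric, centering each cluster $X_k$ at a uniformly
random member has expected cost $V$, so the $K$-medians optimum on $X$ is at
most $V$. The triangle inequality through the returned centers then gives
$\hat V\le2\lambda V$. Now apply Step~1 to $\hat{\mb Q}$ and bound $V$ by
Step~2.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:soft}]
Draw $k,i,i',j,j'$ as before. Exchanging the datasets exchanges the two pairs in
the statement, so assume $V\le W$. As in the usual gluing of couplings, draw one
more index $l$ which, given all the others, has law $\mb P_{i\cdot}/a_i$. Then
$(i,l)$ has law $\mb P$, and $(l,k)$ has law
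$\mb R'=\mb P^\top\diag(1/\bm a)\mb Q\in\Pi(\bm b,\bm g)$. Given $k$, the index
$i'$ is independent of $(i,l)$. Therefore $M=\E\,c(x_i,y_l)$ and
$\cost(\mb Q,\mb R')=\E\,c(x_{i'},y_l)$, and Step~1 holds with $y_l$ in place of
$y_i$. Step~2 is unchanged.
\end{proof}

\subsection{Lower bounds for Theorem~\ref{thm:main}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For real $z_a$ and weights summing to zero,
$\sum_{a,b}\alpha_a\alpha_b|z_a-z_b|
=-2\int(\sum_{a:\,z_a\le t}\alpha_a)^2\,dt$. Summing over the two coordinates
shows that the $\ell_1$ metric has negative type.

Put $h=(2\gamma_0)^{1/p}$. Take an axis-parallel square of side $2+h$, with
corners $v_0,\dots,v_3$ in cyclic order and indices modulo $4$. On the side
$[v_k,v_{k+1}]$, mark the point $s_k$ at distance $1$ from $v_k$ and the point
$t_k$ at distance $1$ from $v_{k+1}$. Both datasets contain $N$ copies of each
corner. In addition, $X$ contains the four points $s_k$ and $Y$ contains the
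four points $t_k$. Thus $n=4N+4$, and we let $N\to\infty$. For hard factors with
clusters $X_k,Y_k$,
\begin{equation}\label{eq:sum}
  n\cdot\cost(\mb Q,\mb R)
  =\sum_k\frac1{|X_k|}\sum_{i\in X_k}\sum_{j\in Y_k}c(x_i,y_j).
\end{equation}

\medskip\noindent\textbf{The Monge map.}
Let $w=0$ at the corners and $w=\gamma_0$ at the marked points. We have
$c(s_k,t_k)=2\gamma_0$ and $c(s_k,t_l)\ge2$ for $l\ne k$. The cost from a corner
to a marked point or to another corner is at least $1$. Hence
$c(x,y)\ge w(x)+w(y)$ on $X\times Y$, with equality exactly at the pairs
$(s_k,t_k)$ and $(v_k,v_k)$. A matching made of such pairs exists. So
$nM=8\gamma_0$, and every Monge map uses only these pairs.

\medskip\noindent\textbf{A low-rank plan.}
Let the $k$-th cluster of $X$ consist of $s_k$ and the copies of $v_k$, and let
the $k$-th cluster of $Y$ consist of $t_{k-1}$ and the copies of $v_k$. Since
$c(s_k,t_{k-1})=2$, each $k$ contributes $(N+N+2)/(N+1)=2$ to \eqref{eq:sum}.
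Thus $n\,\OPT\le8$, and Theorem~\ref{thm:main} gives $n\,\TC=O(1)$.

\medskip\noindent\textbf{Clusterings of the matched pairs.}
Consider a minimizer of \eqref{eq:tc}. A cluster containing $r$ pairs at one
corner and $r'$ pairs at another contributes at least $rr'/n$ to \eqref{eq:sum},
so $rr'=O(N)$. For each corner, choose a cluster containing at least $N/4$ of
its pairs. That cluster has $O(1)$ pairs at the other corners. For large $N$ the
four chosen clusters are therefore distinct, and they are all the clusters.
Consequently each consists of $N-O(1)$ pairs at its own corner and $O(1)$
further pairs.

Suppose $(s_k,t_k)$ lies in the cluster of the corner $v$. The terms of
\eqref{eq:sum} that join it to the pairs at $v$ total
$(1-o(1))\,(c(s_k,v)+c(v,t_k))$. The coordinate along the side $[v_k,v_{k+1}]$
alone shows that $c(s_k,v)+c(v,t_k)\ge1+(1+h)^p$. These terms are distinct for
different $k$, so
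\[
  n\,\TC\ \ge\ 4\bigl(1+(1+h)^p\bigr)-o(1)\ =\ 8f_p(\gamma_0)-o(1).
\]
Finally, put $\ell=n\,\OPT\in[8\gamma_0,8]$. Theorem~\ref{thm:main} gives
$n\,\TC\le\ell f_p(8\gamma_0/\ell)$. The right side is strictly increasing in
$\ell$ and equals $8f_p(\gamma_0)$ at $\ell=8$. Hence $\ell\to8$ and
$n\,\TC\to8f_p(\gamma_0)$, which gives $\gamma=8\gamma_0/\ell\to\gamma_0$ and
$\TC/\OPT\to f_p(\gamma_0)$.
\end{proof}

\end{document}
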